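# Optimal sketches for all decomposable divergences

Claude

*Autonomous unpublished manuscript*

**Abstract** Guha, Indyk and McGregor asked which divergences between two streamed distributions can be sketched, and whether additive approximation remains possible when the stream is divided among several sites. We determine the space needed to approximate every decomposable divergence to every additive accuracy, up to polylogarithmic factors in the space and a constant factor in the accuracy. No convexity, continuity or positivity is assumed. A single linear sketch matches the best one-pass algorithm for every divergence, even on streams without deletions, and two passes are as good as polylogarithmically many.

These results follow from a characterization of the space needed to estimate an arbitrary sum $\sum_i\phi(x_i)$ under an arbitrary promise $\sum_i w(x_i)\le1$. The only obstructions are alternating cycles of frequency values, and the Shift Invariance Theorem corresponds to cycles with four terms. The same characterization applies to multiplicative approximation.

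**Keywords** Information divergences · Data streams · Linear sketches · Communication complexity

## 1 Introduction

A streaming algorithm reads its input in order and remembers little of it. When the input is spread over many sites, one wants a *linear sketch*: a random linear image of the vector of counts, which the sites compute separately and a coordinator adds up. This paper concerns the memory that either kind of algorithm needs to compare two distributions.

**Definition 1** Consider a stream of $m$ tokens from $\{p,q\}\times[n]$, of which $m(p)$ are labelled $p$ and $m(q)$ are labelled $q$. Dividing the counts by $m(p)$ and $m(q)$ gives distributions $p$ and $q$. A *decomposable divergence* is a sum $d_\phi(p,q)=\sum_i\phi(p_i,q_i)$, where $\phi:[0,1]^2\to\mathbb R$ is any function with $\phi(0,0)=0$.

The $\ell_2$ and $\ell_1$ distances have small sketches (Alon et al. 1999; Indyk 2000). Guha, Indyk and McGregor (2008) set out to find which other distances do.

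*The information divergences* The main examples are the $f$-divergences $\mathcal D_f$, where $\phi(x,y)=xf(y/x)$ with $f$ convex and $f(1)=0$, and the Bregman divergences $\mathcal B_F$, where $\phi(x,y)=F(x)-F(y)-(x-y)F'(y)$ with $F$ differentiable and strictly convex. The Shift Invariance Theorem of Guha et al. (2008) excludes multiplicative approximation for the usual members of both families, apart from $\ell_1$ and $\ell_2^2$.

For additive error $\epsilon$, two-pass algorithms were known (Guha et al. 2006). Guha et al. (2008) gave one-pass algorithms when $\mathcal D_f$ or $F''$ is bounded. Their bounds do not meet: for Hellinger they state $\epsilon^{-3}$ from above and $\epsilon^{-2}$ from below. Bregman divergences with bounded $F'$ and unbounded $F''$ were left unclassified. Their algorithm needs the whole stream at one site, and they asked whether this can be avoided. Their other open question, about aggregated streams, was taken up by Abdullah et al. (2016).

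*Earlier characterizations* Later work treats relative error for functions of one frequency. Braverman and Ostrovsky (2010a) decided which increasing functions need only polylogarithmic space. Braverman and Chestnut (2015) found the space for decreasing functions to within $\epsilon^{-1}$ and logarithmic factors. Braverman et al. (2016) decided which functions need only subpolynomial space, outside a class of nearly periodic ones. In other directions, Pettie and Wang (2025) sketch the exponents of Lévy processes, and Andoni et al. (2015) characterize sketchable norms. The right dependence on $\epsilon$ is known for particular functions, such as frequency moments (Woodruff and Zhang 2012; Woodruff and Zhou 2021).

For Lipschitz $\phi$, a distributed algorithm with space polynomial in $1/\epsilon$ can be built from $\ell_1$ sampling (Monemizadeh and Woodruff 2010). General simulations do not show that distribution is free. That of Li et al. (2014) needs an algorithm that handles deletions, and that of Feldman et al. (2010) concerns deterministic, exact computation.

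*Our contributions* The additive problem is governed by how far $\phi$ is from being additive. For $u,v\in[0,1]^2$ with $u+v\le(1,1)$, put
$$\Delta(u,v)=|\phi(u+v)-\phi(u)-\phi(v)|.$$

**Definition 2** Fix $n$, $m(p)$ and $m(q)$, and let $\mathcal G$ be the grid of possible values of $(p_i,q_i)$. A tuple $(u,v,M,T)$, with $u,v\in\mathcal G$ and integers $1\le M\le T\le n$, is *feasible* if
$$Mu+Tv\le(1,1)\qquad\text{and}\qquad M\Delta(u,v)>\epsilon .$$
Its *value* is $T\min\{1,M\Delta(u,v)^2/\epsilon^2\}$. Let $G_1(\epsilon)$ be the largest value of a feasible tuple, and $G_2(\epsilon)$ the largest with $M=T$. Either is 1 if there is no such tuple.

Below, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nm)$.

- For every $\phi$, additive approximation takes $\tilde\Theta(G_1)$ bits in one pass, and $\tilde\Theta(G_2)$ bits in any number of passes from two to polylogarithmic, up to a constant factor in $\epsilon$ (Theorem 11).
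- If any one-pass algorithm achieves error $\epsilon$ with $S$ bits, then a linear sketch achieves error $O(\epsilon)$ with $\tilde O(S)$ bits (Corollary 12). Only the decoder depends on $\phi$. This answers the distributed question for every decomposable divergence.
- Both statements come from the *Cycle Theorem* (Theorem 7), which treats signed functions of several frequencies under any additive promise. It also yields a converse to the Shift Invariance Theorem (Theorem 10).
- We evaluate the one-pass bound for all bounded $f$-divergences and all Bregman divergences with bounded $F'$ (Theorems 13 and 15).

Here are some of the resulting bounds, each tight up to polylogarithmic factors.

| Divergence | One pass, or distributed | Two passes |
|---|---|---|
| Hellinger, Jensen–Shannon, Triangle | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $f(u)=1-u^\beta$, $0<\beta\le1/2$ | $\epsilon^{-1/\beta}$ | $\epsilon^{-2}$ |
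| $F(z)=z^{1+\beta}$, $0<\beta\le1$ | $\epsilon^{-1/\beta}$ | $\epsilon^{-2/(1+2\beta)}$ |

Our counters are standard. They are CountSketch rows (Charikar et al. 2002) on nested samples (Indyk and Woodruff 2005), combined by the recursion of Braverman and Ostrovsky (2010b). The new part is the decoder, which recovers the total contribution of a bucket without identifying its contents.

The relevance of short linear combinations of frequencies was observed by Braverman et al. (2016). Our lower bound uses the Hellinger method of Bar-Yossef et al. (2004) and the idea of conditioning on a random number of coordinates (Montanari 2008; Raghavendra and Tan 2012). It is an argument of Cramér–Rao type, as is that of Hadar et al. (2019) for estimating correlations.

## 2 Preliminaries

Algorithms must succeed with probability $3/4$. Space is the number of bits retained between updates, and is at least one. Since $\phi$ is arbitrary, we do not charge for decoding. Random bits are free and shared. The argument of Newman (1991) reduces their number to $O(\log(nm))$, non-uniformly. We assume $n,m\ge2$, and $c,C$ denote small and large positive constants.

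We use the one-way bound for INDEX: if Alice has $N$ bits and Bob must output one whose position only he knows, she must send $\Omega(N)$ bits (Kremer et al. 1999).

### 2.1 Budgets and cycles

It is convenient to allow deletions and any fixed number $d$ of counts per item. Constants may depend on $d$.

**Definition 3** Let $\phi:\mathbb Z^d\to\mathbb R$ and $w:\mathbb Z^d\to[0,\infty]$ vanish at 0, with $w=\infty$ outside $[-m,m]^d$. A stream of unit insertions and deletions defines $x_1,\dots,x_n\in\mathbb Z^d$. The *budgeted problem* is to estimate $\Phi=\sum_i\phi(x_i)$, given that $\sum_iw(x_i)\le1$.

Additive approximation corresponds to $w$ proportional to probability mass. Multiplicative approximation corresponds to $w$ proportional to $\phi$. Write
$$Z=\{z:w(z)\le1\},\qquad \ell(z)=\sqrt{w(z)+1/n}.$$

**Definition 4** A *cycle* is a sequence $z_1,\dots,z_{2k}\in Z$, with $k\ge2$, such that $z_1-z_2+z_3-\dots-z_{2k}=0$. Its *defect* and *lengths* are
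$$\Delta=\Big|\sum_j(-1)^j\phi(z_j)\Big|,\quad \Lambda=\sum_{j\ge1}\ell(z_j),\quad \lambda_1=\sum_{j\ge3}\ell(z_j),\quad\lambda_2=\sum_{j\ge2}\ell(z_j).$$
For $P\in\{1,2\}$, let $K_P(\epsilon)$ be the maximum of 1 and
$$\sup_{\text{cycles with }\Delta>\epsilon\Lambda^2}\ \frac1{\lambda_P^2}\min\Big\{1,\frac{\Delta^2}{\epsilon^2\Lambda^2}\Big\}.$$

Note that $K_P\le n$. For $K\ge1$, the inequality $K_P(\epsilon)\le K$ says exactly that every cycle satisfies
$$\lambda_P^2<1/K\quad\Longrightarrow\quad\Delta\le\epsilon\max\{\Lambda^2,\sqrt K\lambda_P\Lambda\}.\tag{1}$$
The configuration behind the Shift Invariance Theorem is the cycle $(a,a+c),(a,a),(b,b),(b,b+c)$.

### 2.2 Word length

For $y$ in the group generated by $Z$, let $\|y\|$ be the minimum of $\sum_j(\ell(v_j)+\ell(v_j'))$ over all representations $y=\sum_j(v_j-v_j')$ with $v_j,v_j'\in Z$. This length is symmetric and subadditive, $\|0\|=0$, and $\|z\|\le2\ell(z)$ for $z\in Z$.

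Fix a shortest representation of each $y$, using mirror images for $y$ and $-y$, and put
$$\tilde\phi(y)=\sum_j\big(\phi(v_j)-\phi(v_j')\big).$$
Then $\tilde\phi$ is odd. The first lemma says that it is nearly additive on short elements.

**Lemma 5** *Let $K\ge K_P(\epsilon)$.*

1. *If $b=\|y\|+\|y'\|$ and $b^2<1/(4K)$, then $|\tilde\phi(y+y')-\tilde\phi(y)-\tilde\phi(y')|\le4\epsilon\sqrt K\,b^2$.*
2. *Let $u,u'\in Z$, with $u'=0$ if $P=2$. Put $y=u-u'$ and $b=\ell(u)+\ell(u')$. If $\|y\|^2<1/(4K)$, then $|\phi(u)-\phi(u')-\tilde\phi(y)|\le4\epsilon\max\{b^2,\sqrt K\,b\|y\|\}$.*

*Proof* The first claim is trivial if $y$, $y'$ or $y+y'$ is zero. Otherwise, concatenate the representations of $y$, $y'$ and $-(y+y')$. This gives a cycle with $\lambda_P\le\Lambda\le2b$, and (1) applies.

For the second claim we may assume $y\ne0$. Apply (1) to the cycle $u,u',v_1',v_1,v_2',v_2,\dots$ formed from the representation of $y$. It has $\Lambda=b+\|y\|\le2b$ and $\lambda_P\le2\|y\|$. □

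The second lemma shows that random signs produce square-root cancellation in any such length. It is a metric form of the fact that $\ell_\infty^N$ has type-2 constant $O(\sqrt{\log N})$. Let $L=\lceil C\log(nm)\rceil$.

**Lemma 6** *For at most $n$ group elements $y_i\in[-2m,2m]^d$ and independent uniform signs $\sigma_i$, we have $\|\sum\sigma_iy_i\|^2\le L\sum\|y_i\|^2$ with probability at least $1-e^{-L/4}$.*

*Proof* Let $S^\pm=\sum_{i:\sigma_i=\pm1}y_i$. These two sums have the same distribution, on a set $\mathcal S$ of at most $(4nm+1)^d$ points. For $z\in\mathcal S$, flipping $\sigma_i$ changes $\|S^\pm-z\|$ by at most $\|y_i\|$. By the inequality of McDiarmid (1989), this variable is more than $t$ from its mean with probability at most $2\exp(-2t^2/\sum\|y_i\|^2)$.

Take $4t^2=L\sum\|y_i\|^2$. Except with probability $4|\mathcal S|e^{-L/2}\le e^{-L/4}$, we have $\|S^+-z\|\le\|S^--z\|+2t$ for all $z\in\mathcal S$. Now put $z=S^-$. □

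## 3 Approximation under a budget

The following theorem shows that cycles account for all the difficulty of the budgeted problem.

**Theorem 7** (Cycle Theorem) *Let $\phi$, $w$, $n$ and $\epsilon>0$ be arbitrary.*

1. *For $P\in\{1,2\}$ and $K\ge K_P(\epsilon)$, a $P$-pass algorithm with $O(K\log^{10}(nm))$ bits estimates $\Phi$ to within $C\epsilon$, with probability $9/10$, whenever $\sum w(x_i)\le1$. Each pass computes a linear sketch, and the first sketch depends only on $n,m,d,K$.*
2. *Suppose an algorithm estimates $\Phi$ to within $\epsilon/C$ on all streams of length $\mathrm{poly}(nm)$ with $\sum w(x_i)\le C$. It needs $\Omega(K_1(\epsilon))$ bits if it makes one pass, and $\Omega(K_2(\epsilon)/r)$ bits if it makes $r$ passes.*

### 3.1 The sketch

*Proof of Theorem 7, part 1* Put $s=\lceil CKL^7\rceil$ and $J=\lceil\log_2(80n)\rceil$. Choose independent signs $\sigma^j_i$, and let $A_0=[n]$ and $A_{j+1}=\{i\in A_j:\sigma_i^j=-1\}$. Define
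$$S_j=\sum_{i\in A_j}\sigma_i^j\phi(x_i)=\sum_{i\in A_j}\phi(x_i)-2\sum_{i\in A_{j+1}}\phi(x_i).$$
If $A_J$ is empty, then $\Phi=\sum_{j<J}2^jS_j$.

A *row* at level $j$ hashes $A_j$ randomly into $s$ buckets and stores a signed sum of the $x_i$ in each bucket. Each level $j<J$ has one *main* row, which uses the signs $\sigma^j$, and $L$ *auxiliary* rows with fresh signs. All hash functions are independent. Storing the counters modulo $2nm+1$ takes $O(KL^{10})$ bits.

Put $a_i=\ell(x_i)^2$, so that $\sum a_i\le2$. Call level $j$ *regular* if $\sum_{i\in A_j}a_i\le\mu_j:=40\cdot2^{-j}$. The process $2^j\sum_{i\in A_j}a_i$ is a nonnegative martingale. By the maximal inequality, all levels are regular with probability at least $19/20$. In that case $A_J$ is empty, because $\mu_J<1/n$. We describe the decoder at level $j$, analyze it when the level is regular, and drop the index $j$.

*Step 1: individual items.* Put $\eta^2=40L\mu/s$. In an auxiliary row, the counter of item $i$ times its sign is a *reading* of $x_i$. The expected sum of $\|x_{i'}\|^2$ over the other items in that bucket is at most $4\mu/s$. By Markov's inequality and Lemma 6, the reading is within $\eta$ of $x_i$ with probability at least $0.8$. Hence, except with probability $ne^{-\Omega(L)}$, most readings of every item are within $\eta$ of its value. Assume this.

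Call $u\in Z$ a *candidate* for $i$ if it is within $2\eta$ of most readings. Let $u_i$ be a candidate minimizing $\ell$, with ties broken in favor of 0. The value $x_i$ is a candidate, and every candidate is within $3\eta$ of it. So the residual $y_i=x_i-u_i$ satisfies
$$\|y_i\|\le\min\{3\eta,\,2\sqrt{a_i}\}.\tag{2}$$
If $\|x_i\|\le\eta$, then $u_i=0$. Therefore at most $4\mu/\eta^2\le s$ items have $u_i\neq0$. When $P=2$, the second pass counts these items exactly and resets $u_i=x_i$, aborting if there are more than $s$ of them. This preserves (2).

Let $e_i=\phi(x_i)-\phi(u_i)-\tilde\phi(y_i)$. Our choice of $s$ ensures that $18L^2\eta^2<1/(4K)$. Either $y_i=0$ or part 2 of Lemma 5 applies, so
$$e_i^2=O(\epsilon^2)\,(a_i^2+K\eta^2a_i).\tag{3}$$

*Step 2: buckets.* Subtracting the $u_i$ from the main row gives $Y_b=\sum_{i\in b}\sigma_iy_i$ for each bucket $b$. The estimate of $S$ is
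$$\hat S=\sum_{i\in A}\sigma_i\phi(u_i)+\sum_b\tilde\phi(Y_b),$$
and the algorithm outputs $\sum_{j<J}2^j\hat S_j$. Since $\tilde\phi$ is odd,
$$S-\hat S=\sum_{i\in A}\sigma_ie_i+\sum_bg_b,\qquad g_b=\sum_{i\in b}\tilde\phi(\sigma_iy_i)-\tilde\phi(Y_b).$$

For a set $I$ of items, let $v_I=\sum_{i\in I}\|y_i\|^2$. Given the auxiliary rows, $v_b$ is a sum of independent terms of size at most $9\eta^2$, with mean at most $4\mu/s\le\eta^2$. By the Chernoff bound, every bucket has $v_b\le9L\eta^2$, except with probability $ne^{-\Omega(L)}$. Assume this too.

Fix a balanced binary tree on the items of each bucket. Call the bucket *good* if $\|\sum_{i\in I}\sigma_iy_i\|^2\le Lv_I$ at every node $I$. By Lemma 6, all buckets are good except with probability $2ne^{-L/4}$. In a good bucket, part 1 of Lemma 5 shows that merging the two children of $I$ introduces an error of at most $8\epsilon\sqrt KLv_I$. The nodes at a given depth are disjoint, so $|g_b|=O(\epsilon\sqrt KL^2v_b)$. Since $\sum_bv_b\le4\mu$,
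$$\sum_{b\text{ good}}g_b^2=O(\epsilon^2KL^4)\cdot9L\eta^2\cdot4\mu=O(\epsilon^2KL^6\mu^2/s).\tag{4}$$

*Step 3: adding the errors.* Let $\Xi_j=\sum_i\sigma_ie_i+\sum_{b\text{ good}}g_b$ if level $j$ is regular and the two assumptions above hold. Otherwise let $\Xi_j=0$. Condition on the earlier levels and on all the randomness of level $j$ except $\sigma^j$. Flipping all signs in a bucket negates $g_b$ and preserves goodness. So the contributions of different buckets are independent and have mean zero.

Thus the $\Xi_j$ are martingale differences. An item $i$ belongs to $A_j$ with probability $2^{-j}$, and can belong to a regular level only if $2^ja_i\le40$. By (3) and (4),
$$\mathbb E\Big(\sum_j2^j\Xi_j\Big)^2=O(\epsilon^2)\Big(\sum_ia_i^2\sum_{j:\,2^ja_i\le40}2^j+\frac{JKL^6}s\Big)=O(\epsilon^2).$$
With probability at least $0.94$, the error of the algorithm equals $\sum_j2^j\Xi_j$. Chebyshev's inequality completes the proof. □

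### 3.2 Estimation on a cycle

The lower bounds rest on one communication game. Take a graph with vertices $0,\dots,2k-1$ and edges $1,\dots,2k$, where $k\ge2$ and edge $j$ joins $j-1$ to $j$ modulo $2k$. Draw edges $E_1,\dots,E_N$ independently from a positive distribution $\pi$. Alice receives the even endpoints $X_i$, and Bob receives the odd endpoints $Y_i$. Put
$$h(j)=\frac{(-1)^{j+1}}{\pi_j},\qquad\rho=\sum_{j=1}^{2k}\frac1{\pi_j},\qquad\rho_A=\sum_{j=3}^{2k}\frac1{\pi_j},\qquad\rho_B=\sum_{j=2}^{2k-1}\frac1{\pi_j}.$$
The players want to estimate $H=\sum_ih(E_i)$, which has mean zero and variance $N\rho$.

**Theorem 8** *Let $N\ge3$. Suppose Alice sends at most $s_A$ bits and Bob at most $s_B$ bits, in any number of rounds. If $s_A\rho_A+s_B\rho_B\le N/512$, then every function $\hat H$ of the transcript satisfies $\mathbb E(H-\hat H)^2\ge N\rho/192$.*

For $k=2$ and uniform $\pi$, this recovers the $\Omega(N)$ bound of Chakrabarti and Regev (2012) for estimating Hamming distance to within $c\sqrt N$. The idea is to construct a variable $D$ that is orthogonal to every function of the transcript but is well correlated with $H$.

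*Proof* We may assume that the protocol is deterministic. Let $\Pi$ be its transcript. Renumber the coordinates in a uniformly random order. We condition on this order throughout and average over it in expectations, so the coordinates play symmetric roles.

For each $i$, let a fair coin select an endpoint of $E_i$. Given an integer $t$, let $V_i=E_i$ for $i\le t$, and let $V_i$ be the selected endpoint for $i>t$. For $i>t$ define
$$Q_e(\tau)=\Pr[\Pi=\tau\mid V_{-i},E_i=e],\qquad Q_{\min}(\tau)=\min_eQ_e(\tau),$$
$$\kappa_i=\frac{Q_{\min}(\Pi)}{Q_{E_i}(\Pi)}\in[0,1],\qquad D_i=h(E_i)\kappa_i.$$
Put $D=\sum_{i>t}D_i$. We choose $t\le N/2$ in Step 3.

Given $V_{-i}$, the vectors $X_{-i}$ and $Y_{-i}$ are independent. The inputs with transcript $\tau$ form a rectangle. Hence $Q_e(\tau)=\alpha_\tau(x)\beta_\tau(y)$, where $x$ and $y$ are the even and odd endpoints of $e$, and the two factors are the conditional probabilities of the two sides of the rectangle.

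*Step 1: orthogonality.* For any function $g$ of $(\Pi,V_{-i},E_i)$,
$$\mathbb E[D_i\,g]=\mathbb E\sum_\tau Q_{\min}(\tau)\sum_e(-1)^{e+1}g(\tau,V_{-i},e).\tag{5}$$
So $D_i$ is orthogonal to $\hat H$, and to $h(E_j)$ for $j\le t$.

Now let $j>t$ with $j\ne i$, and suppose the coin selects $V_j=Y_j$. Revealing all of $E_j$ replaces $\alpha_\tau$ by some $\alpha'_\tau$ and leaves $\beta_\tau$ unchanged. For any function $g$ of $(\Pi,V_{-i},E_j,X_i)$, the inner sum in (5) therefore becomes $\sum_e(-1)^{e+1}g\,\alpha_\tau'(x)/\alpha_\tau(x)$, for those $\tau$ with $Q_{\min}(\tau)>0$. This sum vanishes, because each vertex $x$ lies on one odd edge and one even edge. So $D_i$ is orthogonal to every such $g$.

Symmetrically, if $V_j=X_j$, then $D_i$ is orthogonal to every function of $(\Pi,V_{-i},E_j,Y_i)$. In either case it is orthogonal to $h(E_j)$. Applying (5) to $g=h(E_i)$ now gives
$$\mathbb E[D_i(H-\hat H)]=\rho\;\mathbb E\sum_\tau Q_{\min}(\tau).\tag{6}$$

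*Step 2: correlation.* Given $V$, the $X_i$ are independent of one another and of $Y$. Given $Y$, there are at most $2^{s_A}$ transcripts. Hence
$$\sum_{i>t}I(X_i;\Pi\mid V)\le I(X;\Pi\mid V,Y)\le s_A,$$
and each term is at most $2s_A/N$. Let $\delta_j^2=\mathbb E\sum_\tau(\sqrt{Q_j(\tau)}-\sqrt{Q_{j+1}(\tau)})^2$.

For odd $j$, the event $V_i=j$ occurs together with $E_i=j$ with probability $\pi_j/2$, and together with $E_i=j+1$ with probability $\pi_{j+1}/2$. Relative entropy is at least the squared Euclidean distance between square roots. By the triangle inequality, vertex $j$ thus contributes at least $\min(\pi_j,\pi_{j+1})\delta_j^2/4$ to $I(X_i;\Pi\mid V)$. Cauchy–Schwarz gives
$$\delta_3+\delta_5+\dots+\delta_{2k-1}\le\sqrt{8s_A\rho_A/N}.$$
In the same way, $\delta_2+\delta_4+\dots+\delta_{2k-2}\le\sqrt{8s_B\rho_B/N}$.

Put $W(\tau)=\sum_{j=2}^{2k-1}|\sqrt{Q_j(\tau)}-\sqrt{Q_{j+1}(\tau)}|$. By Minkowski's inequality,
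$$\mathbb E\sum_\tau W(\tau)^2\le16(s_A\rho_A+s_B\rho_B)/N\le1/32.$$
Fix $\tau$, and suppose that $Q_2>0$ and $W\le\sqrt{Q_2}/4$. Then $\sqrt{Q_j}\ge\frac34\sqrt{Q_2}$ for all $j\ge2$. For the remaining edge, the factorization gives
$$\frac{Q_1}{Q_2}=\frac{\alpha_\tau(0)}{\alpha_\tau(2)}=\prod_{j=3,5,\dots,2k-1}\frac{Q_{j+1}}{Q_j}\ge\exp\Big(-\frac{2W}{\frac34\sqrt{Q_2}}\Big)\ge e^{-2/3}>\frac12 .$$
It follows that $Q_{\min}\ge Q_2/2-8W^2$ for every $\tau$. So $\mathbb E\sum_\tau Q_{\min}\ge1/4$, and (6) yields
$$\mathbb E[D(H-\hat H)]\ge N\rho/8.\tag{7}$$

*Step 3: variance.* Clearly $\mathbb ED_i^2\le\rho$. Take distinct $i,j>t$. Let $D_i^X$, $D_i^Y$ and $D_i^+$ be the versions of $D_i$ with $V_j$ equal to $X_j$, $Y_j$ and $E_j$. Define $D_j^X$ and $D_j^Y$ likewise in terms of $V_i$. Step 1 gives $\mathbb E[D_i^YD_j^X]=\mathbb E[D_i^XD_j^Y]=0$. Averaging over the two coins and using symmetry,
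$$\mathbb E[D_iD_j]=\tfrac14\mathbb E[(D_i^X-D_i^Y)(D_j^X-D_j^Y)]\le\tfrac14\mathbb E(D_i^X-D_i^Y)^2\le\mathbb E(D_i-D_i^+)^2.$$

We may take $i=N$ and $j=t+1$. Then $D_N^+$ is $D_N$ with $t$ increased by one. Condition on the coins and on $E_N=e$, and let $t$ grow. Each ratio $Q_{e'}(\Pi)/Q_e(\Pi)$ is a likelihood ratio for the increasing data $(\Pi,V_{-N})$, so it is a supermartingale. Their minimum $\kappa_N$ is one too.

Thus $\xi_t=1-\kappa_N$ is a submartingale in $[0,1]$, and $\mathbb E(\xi_{t+1}-\xi_t)^2\le\mathbb E\xi_{t+1}^2-\mathbb E\xi_t^2$. Summing over $t$ and averaging over $e$ shows that $\sum_t\mathbb E(D_N-D_N^+)^2\le\rho$. Some $t\in\{0,\dots,\lfloor N/2\rfloor\}$ has a term of at most $2\rho/N$. For this $t$ we get $\mathbb ED^2\le3N\rho$. The theorem follows from (7) and Cauchy–Schwarz. □

### 3.3 From cycles to streams

Given a cycle $z_1,\dots,z_{2k}$, choose *pieces* $c_0,\dots,c_{2k}=c_0$ in $\mathbb Z^d$ with $c_{j-1}+c_j=z_j$. They exist for any choice of $c_0$, because the alternating sum vanishes.

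Choose an integer $B\ge1$ and reals $n_j>0$ whose sum $N$ is an integer. Play the game with $\pi_j=n_j/N$, and let each coordinate own a block of $B$ items. Alice adds $c_{X_i}$ to every item of block $i$, and Bob adds $c_{Y_i}$. These items end with the value $z_{E_i}$. Put $\nu=N/\rho=(\sum_j1/n_j)^{-1}$.

**Lemma 9** *There are constants $c_*,C_*>0$ with the following property. Suppose that $\Delta>0$ and $\nu\ge C_*$, and that Bob learns $\Phi$ to within $c_*B\Delta\sqrt\nu$ with probability $1-c_*$. Then*
$$s_A\sum_{j=3}^{2k}\frac1{n_j}+s_B\sum_{j=2}^{2k-1}\frac1{n_j}\ge\frac1{1024}.$$

*Proof* For the right choice of sign, $\phi(z_j)\mp\Delta h(j)/\rho$ has alternating sum zero. It is therefore a sum of two numbers attached to the endpoints of edge $j$. With $\bar H=H/\sqrt{N\rho}$, this gives
$$\Phi/(B\Delta\sqrt\nu)=\pm\bar H+a+b,$$
where Alice knows $a$ and Bob knows $b$. Let Alice also send $a$ modulo 400, to precision $c_*$. Bob obtains an estimate of $\bar H$ modulo 400. He announces its representative in $[-200,200]$, rounded towards zero to precision $c_*$. This adds $O(1)$ bits.

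If the protocol succeeds and $|\bar H|\le100$, the error is at most $3c_*$. It is always at most $3\max(100,|\bar H|)$. Also $\mathbb E\bar H^4\le3+1/\nu\le4$. So the mean squared error is at most $9c_*^2+300^2c_*+36\cdot10^{-4}$, which is less than $1/192$ for small $c_*$.

By Theorem 8, the expression in the lemma exceeds $1/512$ once the added bits are counted. They contribute $O(1/\nu)\le1/1024$. □

*Proof of Theorem 7, part 2* We first allow error $\epsilon$ and $O(n)$ items. We may assume $K_P>1$. Take a cycle attaining $K_P$, and write $\lambda=\lambda_P$ and $\ell_j=\ell(z_j)$. Then $\lambda<1$, so $\Lambda<4$ and $k=O(\sqrt n)$. With $c_0=0$, the pieces give streams of polynomial length.

Set $B=\lceil\epsilon^2\Lambda^2/\Delta^2\rceil$. Put $n_j=\Gamma/(B\lambda\ell_j)$ for the terms counted in $\lambda$, and $n_j=\Gamma/(B\Lambda\ell_j)$ for the others. Here $\Gamma$ is a large constant, adjusted within a factor of two to make $N$ an integer. Then:

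- $\nu\ge\Gamma/(B\Lambda^2)\ge\Gamma/17$, because $\Delta>\epsilon\Lambda^2$ implies $B\Lambda^2\le\Lambda^2+1$.
- $B\Delta\sqrt\nu\ge\Delta\sqrt{B\Gamma}/\Lambda\ge\epsilon\sqrt\Gamma$.
- The number of items is $BN\le2\Gamma n$, because $1/\ell_j\le n\ell_j$.
- The expectation of $\sum w(x_i)$ is at most $\sum_jBn_j\ell_j^2\le2\Gamma$. So the promise holds with probability $1-c_*/2$ if $C$ is large.

The players run $O(1)$ copies of an $S$-bit algorithm and take the median. Lemma 9 applies. The terms counted in $\lambda$ have $\sum1/n_j=B\lambda^2/\Gamma=O(1/K_P)$. With one pass, $s_A=O(S)$ and $s_B=0$, so $S=\Omega(K_1)$. With $r$ passes, $s_A,s_B=O(rS)$, so $S=\Omega(K_2/r)$.

To use only $n$ items, apply this argument with $n'=\lfloor cn\rfloor$ and $\epsilon'=\epsilon n'/n$. (If $n'=0$, then $K_P=O(1)$.) Lengths grow by a factor of at most $\sqrt{n/n'}$, so $K_P$ falls by a factor of at most $n/n'$. □

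## 4 Multiplicative approximations

In this section $\phi:\mathbb N^2\to[0,\infty)$ is a function of the unnormalized counts that vanishes on the diagonal. For a threshold $\theta>0$, consider the function $\phi/\theta$ with the budget $w=\phi/\theta$ on $\{0,\dots,m\}^2$ and $w=\infty$ elsewhere. Let $K^\times(\epsilon)$ be the supremum of $K_1(\epsilon)$ over $\theta$.

**Theorem 10** *For $\epsilon\le c$, a linear sketch of $\tilde O(K^\times(\epsilon))$ bits gives a $(1\pm C\epsilon)$-approximation of $\Phi$ when all counts are at most $m$. Any one-pass $(1\pm\epsilon/C)$-approximation for streams of length $\mathrm{poly}(nm)$ needs $\Omega(K^\times(\epsilon))$ bits, even without deletions.*

*Proof* Consider the powers of two $\theta$ such that $\theta/2<\Phi\le\theta$ for some input. Since $\Phi$ is within a factor $n$ of its largest term, there are $O(m^2\log n)$ of them. Medians of $O(\log(nm))$ sketches give error $O(\epsilon\theta)\le\theta/8$ simultaneously for all those with $\theta\ge\Phi$.

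Try the thresholds in decreasing order. Output the first estimate that exceeds $3\theta/8$, or 0 if there is none. If $\Phi>0$, the search stops with $\theta/4<\Phi\le\theta$, which proves the upper bound.

For the lower bound, let the algorithm have relative error $\epsilon'$. Suppose that $\phi(z)$ and $\phi(z+(a,a))$ differ by more than a factor $1+3\epsilon'$, for some $z\in\{0,\dots,m\}^2$ and $a\le\mathrm{poly}(nm)$. Then we use the INDEX reduction of Guha et al. (2008). Alice adds $(a,a)$ at each of her ones, and Bob adds $z$ at his position. This gives $\Omega(n)$, and $K^\times\le n$.

Otherwise, simulate a deletion from $p$ by an insertion into $q$, and conversely. Each item is shifted along the diagonal, so $\Phi$ changes by a factor $1\pm3\epsilon'$. Part 2 of Theorem 7 now applies for every $\theta$. □

For example, let $\phi$ be the square of any translation-invariant metric on $\mathbb Z$. The triangle inequality gives $\Delta\le\lambda_1\Lambda$ for every cycle and every $\theta$. So $\tilde O(\epsilon^{-2})$ bits suffice, whether or not the metric embeds isometrically in Hilbert space.

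## 5 Additive approximations

We return to empirical distributions and streams without deletions. Here cycles of the form $u+v,u,0,v$ suffice, and they have nonnegative pieces.

**Theorem 11** *Let $\phi$, $n$, $m(p)$, $m(q)$ and $\epsilon>0$ be arbitrary.*

1. *For $P\in\{1,2\}$ and $G\ge G_P(\epsilon)$, $P$ passes of linear sketching with $O(G\log^{12}(nm))$ bits estimate $d_\phi$ to within $C\epsilon$.*
2. *Estimating $d_\phi$ to within $\epsilon/C$ takes $\Omega(G_1(\epsilon))$ bits in one pass and $\Omega(G_2(\epsilon)/r)$ bits in $r$ passes.*

*Proof of part 1* Identify the points of $\mathcal G$ with pairs of counts, and let $|z|$ be the larger coordinate of $z\in\mathcal G$. Suppose that $|u|\le\alpha$ and $|v|\le\beta$, where $1/n\le\beta\le\alpha\le1/2$ and $\beta<1/(4G)$. If $P=2$, suppose also that $\alpha=\beta$. We claim that
$$\Delta(u,v)\le4\epsilon\max\{\alpha,\sqrt{G\alpha\beta}\}.\tag{8}$$
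Take $M=\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$ and $T=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)>G$. Either $M\Delta(u,v)\le\epsilon$, or the tuple is feasible and $TM\Delta(u,v)^2\le\epsilon^2G$. Both cases give (8).

Let $w(z)=|z|/2$ on $\mathcal G$, with $w=\infty$ elsewhere. When $P=1$, also set $w(z)=\infty$ for $|z|>1/4$. We show that $K_P(32\epsilon)\le K:=16G\log_2^2n$.

Take a cycle with $\lambda=\lambda_P$ and $\lambda^2<1/K$. Among the terms counted in $\lambda$, let $U$ be the sum of the odd-numbered ones and $U'$ the sum of the even-numbered ones. Then $|U|,|U'|\le2\lambda^2$. Form each sum along a balanced binary tree, and apply (8) at each node $I$ with $\alpha=\beta=2\sum_{j\in I}\ell(z_j)^2$. This shows that replacing the individual terms by $U$ and $U'$ changes the defect by at most $8\epsilon\sqrt G\lambda^2\log_2n$.

If $P=1$, then $z_1+U=z_2+U'$, and the remaining defect is at most $\Delta(z_1,U)+\Delta(z_2,U')$. Bound these by (8), with $\beta=2\lambda^2$ and $\alpha=\max(|z_1|,|z_2|,\beta)\le2\Lambda^2$. If $P=2$, then $z_1+U=U'$, so $|z_1|\le2\lambda^2$. The remaining defect is $\Delta(z_1,U)$, and (8) applies with $\alpha=\beta=2\lambda^2$. In both cases
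$$\Delta\le16\epsilon\Lambda^2+24\epsilon\sqrt G\lambda\Lambda\log_2n,$$
which implies (1) with $32\epsilon$ in place of $\epsilon$. Theorem 7 completes the case $P=2$.

For $P=1$ we must still handle the large items. Put $T=8\lceil G\rceil$. If $T>n$, store all the counts. Otherwise, keep an independent Count-Min sketch (Cormode and Muthukrishnan 2005), with $O(\log n)$ unsigned rows of width $O(T)$. With probability $0.99$, it gives estimates satisfying
$$p_i\le\tilde p_i\le p_i+(1-p_i)/T$$
for all $i$, and likewise for $q$. Let the first coordinate of $u_i$ be the least grid value $y$ with $\tilde p_i\le y+(1-y)/T$, and define the second coordinate in the same way.

Then $v_i=(p_i,q_i)-u_i$ is nonnegative, and $u_i+Tv_i\le(1,1)$. Moreover $\Delta(u_i,v_i)\le\epsilon$, since otherwise $(u_i,v_i,1,T)$ would be feasible with value $T>G$.

At most 16 items have $|u_i|\ge1/8$. Subtract their $u_i$ from the main sketch. Every remaining value has $|z|\le1/4$, so Theorem 7 applies. Adding back the terms $\phi(u_i)$ contributes an error of at most $16\epsilon$. □

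*Proof of part 2* Take a feasible tuple of value $G$, with $M=T$ in the multi-pass case. We may assume that $G$ is large. Put $\Delta=\Delta(u,v)$ and $B=\lceil\epsilon^2/(M\Delta^2)\rceil$. Then $B\le M$ and $G/2\le T/B\le G$.

In both reductions below, Alice inserts $v$ into some blocks of $B$ items and Bob inserts $u$ into some. Alice reports how many blocks she used, in $O(\log G)$ bits. Bob brings the stream lengths up to $m(p)$ and $m(q)$ using one spare item, whose contribution he knows and subtracts. This is possible if at most $M$ copies of $u$ and $T$ copies of $v$ were inserted.

First suppose that $M/B$ exceeds a large constant. Use the cycle $u+v,u,0,v$, with pieces $v,u,0,0$, and put
$$n_1=n_2=\gamma M/B,\qquad n_3=n_4=\gamma T/B.$$
Here $\gamma$ is a small constant, adjusted to make $N$ an integer. Fewer than $n$ items are used. By Markov's inequality, the limits on the numbers of copies hold with probability at least $1-4\gamma$. Also $\nu\ge\gamma M/(4B)\ge C_*$ and $B\Delta\sqrt\nu\ge\epsilon\sqrt\gamma/2$. Lemma 9 gives $s_A=\Omega(T/B)$ for one pass, and $s_A+s_B=\Omega(T/B)$ when $M=T$.

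Now suppose that $M/B=O(1)$. If $M=T$, then $G=O(1)$ and there is nothing to prove. For one pass, note that $B\Delta=\Omega(M\Delta)=\Omega(\epsilon)$. Alice encodes $\lfloor T/B\rfloor-1$ bits in as many blocks, and Bob inserts $u$ into one of them. Given her count, his two possible answers differ by $B\Delta$. So they solve INDEX, which takes $\Omega(G)$ bits. □

**Corollary 12** (Distributed streams) *Suppose a one-pass algorithm with $S$ bits estimates $d_\phi$ to within $\epsilon$ on all streams of at most $m$ insertions. Then any number of sites, each sending one message of $O(S\log^{12}(nm))$ bits, can have $d_\phi$ estimated to within $O(\epsilon)$. The sites need only know $S$, $n$, $m$ and the shared random bits.*

*Proof* Part 2 of Theorem 11 gives $G_1(C\epsilon)=O(S)$ for every possible pair of lengths. Each site sends the sketch from part 1 together with its two stream lengths. The counters hold integer counts, so only the decoder uses $\phi$, $m(p)$ and $m(q)$. □

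### 5.1 Additive approximation for $f$-divergences

Let $f^*(t)=tf(1/t)$. Unbounded $f$-divergences need $\Omega(n)$ bits (Guha et al. 2008). So assume that the limits $f(0)$ and $f^*(0)$ are finite, that $\mathcal D_f$ is not identically zero, and that $\epsilon$ is small in terms of $f$. Define
$$\omega(t)=\max\{f(0)-f(t)+tf^*(0),\ f^*(0)-f^*(t)+tf(0)\},$$
$$R_f(\epsilon)=\sup\Big\{\frac{\omega(t)^2}{\epsilon^2t}:0<t\le1,\ \omega(t)>\epsilon\Big\}.$$

**Theorem 13** *A linear sketch of $\tilde O(R_f(\epsilon))$ bits estimates $\mathcal D_f$ to within $C\epsilon$. In one pass, error $\epsilon/C$ takes $\Omega(R_f(\epsilon))$ bits, for some $n,m=O(R_f(\epsilon))$. In two passes the space is $\tilde\Theta(\epsilon^{-2})$, with constants depending on $f$.*

*Proof* The function $\psi(x,y)=f(0)x+f^*(0)y-\phi(x,y)$ is concave, homogeneous of degree one and nonnegative on the quadrant. Hence it is superadditive, and in each variable separately it is nondecreasing and subadditive. Also $\omega(t)=\max\{\psi(1,t),\psi(t,1)\}$. For a feasible tuple,
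$$\Delta(u,v)\le\psi(u+v)-\psi(u)\le\psi(v_1,u_2)+\psi(u_1+v_1,v_2)\le2\omega(M/T)/M.$$
It follows that $G_1(2\epsilon)\le R_f(\epsilon)$ and $G_2(2\epsilon)\le\omega(1)^2/\epsilon^2$.

Conversely, let $\omega(t)>\epsilon$, and assume by symmetry that $\omega(t)=\psi(1,t)$. Take $M=\lceil\omega(t)^2/\epsilon^2\rceil$, $T=\lfloor M/t\rfloor$, $u=(1/M,0)$ and $v=(0,1/T)$. Let $m(p)=M$ and $m(q)=n=T$. Then $M\Delta(u,v)=\psi(1,M/T)\ge\omega(t)$. So the tuple is feasible, with value at least $\omega(t)^2/(2\epsilon^2t)$. The choice $t=1$ has $M=T$. Now apply Theorem 11. □

The Hellinger, Jensen–Shannon and Triangle divergences have $\omega(t)=O(\sqrt t)$, so $R_f=\Theta(\epsilon^{-2})$. For $f(u)=1-u^\beta$ with $\beta\le1/2$, we have $\omega(t)=t^\beta$ and $R_f=\epsilon^{-1/\beta}$. For Hellinger, a mixed budget gives a stronger guarantee in the same space.

**Corollary 14** *A linear sketch of $\tilde O(\epsilon^{-2})$ bits estimates the unsquared distance $\|\sqrt p-\sqrt q\|_2$ to within $\epsilon$.*

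*Proof* Let $\phi=(\sqrt x-\sqrt y)^2$ and $\theta\le2$. The budget $w=(x+y)/4+\phi/(2\theta)$ holds whenever $d_\phi\le\theta$. In a cycle, $\|z_1-z_2\|_1\le4\lambda_1^2$, so $|\sqrt{\phi(z_1)}-\sqrt{\phi(z_2)}|\le\sqrt8\lambda_1$. Since $\phi(z)\le2\theta\ell(z)^2$, this gives $\Delta\le4\sqrt\theta\lambda_1\Lambda$. Hence $K_1(\epsilon\sqrt\theta)=O(\epsilon^{-2})$.

Run the search of Theorem 10 from $\theta=2$ down to $\theta=C\epsilon^2$. It either shows that $d_\phi=O(\epsilon^2)$ or estimates $d_\phi$ to within $O(\epsilon\sqrt{d_\phi})$. Take square roots and rescale $\epsilon$. □

### 5.2 Additive approximation for Bregman divergences

If $F'$ is unbounded at 0, then $\Omega(n)$ bits are needed (Guha et al. 2008). Otherwise $g=F'$ extends continuously to $[0,1]$. For small $\epsilon$, let $R_F(\epsilon)$ be the largest integer $T$ for which there are $y\ge0$ and $b>0$ with
$$y+Tb\le1\qquad\text{and}\qquad g(y+b)-g(y)>\epsilon.$$
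It is finite by uniform continuity.

**Theorem 15** *If $F'$ is bounded, a linear sketch of $\tilde O(R_F(\epsilon))$ bits estimates $\mathcal B_F$ to within $O_F(\epsilon)$. In one pass, error $\epsilon/C$ takes $\Omega(R_F(\epsilon))$ bits for suitable $n$ and $m$.*

*Proof* For $u=(x,y)$ and $v=(a,b)$, the difference $\phi(u+v)-\phi(u)-\phi(v)$ equals
$$\int_0^x\big(g(z+a)-g(z)\big)dz-\int_0^y\big(g(z+b)-g(z)\big)dz-(x-y)\big(g(y+b)-g(y)\big)-(a-b)\big(g(y+b)-g(b)\big).$$
Suppose that $Mu+Tv\le(1,1)$, $M\le T$ and $T>R_F(\epsilon)$. Each of the first three terms is at most $\epsilon/M$ in absolute value. The last is at most $(g(1/M)-g(0))/T$.

A step of length $1/(2T)$ that starts in $[0,1/2]$ raises $g$ by at most $\epsilon$. So the last term is at most $3\epsilon/M$ when $M\ge2$. When $M=1$ it is $O_F(\epsilon)$, because $g(1)-g(0)=O_F(g(1/2)-g(0))$ by strict convexity. Thus $M\Delta(u,v)\le C_F\epsilon$ for a constant $C_F$, and $G_1(C_F\epsilon)\le R_F(\epsilon)$.

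For the lower bound, take rational $y$ and $b$ witnessing $T=R_F(\epsilon)$, and let $v=(0,b)$. The displayed expression differs by more than $\epsilon$ between $u=(0,y)$ and $u=(1,y)$. One of these has $\Delta(u,v)>\epsilon/2$. Taking $M=1$ gives $G_1(\epsilon/2)\ge T$. □

For $F(z)=z^{1+\beta}$ with $0<\beta\le1$, we get $R_F=\Theta(\epsilon^{-1/\beta})$. When $M=T$, homogeneity gives $M\Delta(u,v)=O(M^{-\beta})$, and $u=(1/M,0)$, $v=(0,1/M)$ attains this order. So $G_2$ has the order of $\max_M\min\{M,M^{-2\beta}/\epsilon^2\}$, which is $\epsilon^{-2/(1+2\beta)}$. This completes the table.

## 6 Conclusions and open questions

The space needed to estimate a decomposable sum is determined, at every accuracy, by the lengths and defects of its cycles. For additive approximation of divergences, four-term cycles suffice, and distributing the stream costs only polylogarithmic factors.

Our first question concerns efficiency. We have not optimized the powers of $\log(nm)$, and the decoder searches over all frequency values. For which divergences can the optimal space be achieved with fast decoding?

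Our second question concerns deletions. The lower bound of Theorem 7 uses them, while Theorems 10 and 11 remove them in two cases. Is there a budget under which streams without deletions are polynomially easier?
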